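# The Exact Efficiency of Collaborative Equilibria in Altruistic Congestion Games with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an altruistic congestion game with $n$ agents, suppose that every group of at most $k$ agents can jointly minimize the system cost. Ferguson, Paccagnan, Pradelski, and Marden bounded the resulting $k$-strong price of anarchy from above and below by linear programs, and observed that the bounds agree in their numerical examples. We determine this quantity in closed form for polynomial latencies with nonnegative coefficients, for every $n$, $k$, and maximum degree $D\ge1$. For affine latencies and $n\ge 2$ it equals $1+2(n-k)/(n-1)$. For $k<n$ and $p=D+1$, its $p$-th root is within absolute constant factors of $1+\min\{p/\ln p,\ \sqrt{p/\ln(n/(n-k))},\ n-k\}$. The proof shows that the worst case is determined by the largest group size and the highest degree alone. For general latency functions both reductions can fail, although a single linear program still gives the exact value.

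## I. Introduction

Giving every agent the system objective does not make a distributed system efficient. In affine congestion games, the price of anarchy is $5/2$ for selfish agents [6] and $3$ for altruistic agents [7], [8]. One remedy is to let groups of agents change their actions together. When every group of at most $k$ out of $n$ altruistic agents may do so, the stable states are the $k$-strong Nash equilibria of a common-interest game. Their worst-case inefficiency is the $k$-strong price of anarchy.

The main theorem of [1] bounds this quantity for latencies generated by a finite set of basis functions. Its upper bound uses one group size at a time, and its lower bound uses one basis function at a time. The two agree in the examples plotted in [1], but they are not proved to agree. The programs also do not reveal how the guarantee depends on $n$, $k$, and the latencies.

We resolve both issues for polynomial latencies with nonnegative coefficients.

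- Theorem 1 gives the exact $k$-strong price of anarchy in closed form for all $n$, $k$, and degrees. Its proof explains the agreement observed for polynomials in [1].
- Corollaries 1 and 2 give the affine and quadratic values and the growth in the degree. With $p=D+1$ and $n>p$, the guarantee is $\Theta(p/\ln p)^p$ without collaboration. It drops to $\Theta(\sqrt p)^p$ when $k/n$ is any fixed fraction in $(0,1)$.

We also record an exact linear program for arbitrary bases, and show by example that neither bound of [1] is tight in general.

*Related Work.* For welfare maximization with a single welfare function, Ferguson et al. [2, Thm. III.3] obtain an exact linear program by combining all group sizes. Our Proposition 1 is a direct adaptation of that result and of the symmetric construction in [1]. The main contribution here is the solution of the program for polynomials.

The case $k=1$ corresponds to marginal cost tolls, which Paccagnan et al. [3] analyzed using the exact programs of [4]. Our formula recovers their values. For selfish agents without coalitions, Aland et al. [5] found the exact price of anarchy for polynomial latencies. Their worst case compares two consecutive equilibrium loads with an optimal load of one, and it is the model for the shape of our answer. Strong equilibria of selfish agents, a different solution concept, are studied in [9]. Our upper bound is a smoothness argument [10] in the coalitional form of [1], [2], [11].

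## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\xi_+=\max\{\xi,0\}$. For a positive integer $r$, let $\Delta_r(\xi)=(\xi+1)^r-\xi^r$.

### A. Collaborative Decision-Making

Each agent $i\in N=[n]$ has a finite action set $S_i$, and a joint strategy $s$ has system cost $C(s)\ge0$. We write $(s'_\Gamma,s_{-\Gamma})$ for the joint strategy in which a group $\Gamma\subseteq N$ follows $s'$ and the other agents follow $s$.

**Definition 1.** A joint strategy $s$ is a *$k$-strong Nash equilibrium* if $C(s)\le C(s'_\Gamma,s_{-\Gamma})$ for all $s'$ and all $\Gamma$ with $|\Gamma|\le k$.

Every minimizer of $C$ is such an equilibrium. The *$k$-strong price of anarchy* $\mathrm{SPoA}_k$ of a game is the largest equilibrium cost divided by the minimum cost, with $0/0=1$. For a class of games we take the supremum. When $k=n$ the value is $1$.

### B. Congestion Games

Actions are subsets of a finite resource set $\mathcal E$. If $|s|_e$ agents use resource $e$, then
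$$C(s)=\sum_{e\in\mathcal E}|s|_e\,\ell_e(|s|_e).$$
Let $\mathcal L$ be a finite set of nonnegative basis latencies, not all zero on $[n]$. We identify each $\ell\in\mathcal L$ with its cost function $c(\xi)=\xi\ell(\xi)$. The class $\mathcal G^n_{\mathcal L}$ consists of the games with at most $n$ agents whose latencies are nonnegative combinations of the basis. For the basis latencies $1,\xi,\dots,\xi^D$ we write $\mathcal G^n_D$. By adding agents whose only action is empty, we may assume that there are exactly $n$ agents.

We use the resource labels of [1], [4]. Given joint strategies $s$ and $s^*$ and a resource, let $A$, $X$, $B$ be the sets of agents who use it only in $s$, in both, and only in $s^*$. Its *label* is $(a,x,b)=(|A|,|X|,|B|)$. Its loads in $s$ and $s^*$ are
$$u=a+x,\qquad v=b+x.$$
Let $\mathcal I$ be the set of labels with $1\le a+x+b\le n$.

Let $\Gamma$ be a uniformly random group of size $\zeta$, and let $y_i$ be the indicator of $i\in\Gamma$. The load of the resource in $(s^*_\Gamma,s_{-\Gamma})$ is
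$$L=u+\sum_{i\in B}y_i-\sum_{i\in A}y_i .$$
The $y_i$ are exchangeable, so the law of $L$ depends only on the label and on $n$ and $\zeta$. Define
$$\delta_\zeta(a,x,b,c)=\mathbb E_\zeta[c(L)]-c(u).$$

## III. Altruistic Collaboration

We begin with the program that describes the worst case for an arbitrary basis.

**Proposition 1.** For $k\in[n]$, $\mathrm{SPoA}_k(\mathcal G^n_{\mathcal L})=1/Q^\star$, where $1/0=\infty$ and
$$Q^\star=\min_{\theta\in\mathbb R_{\ge0}^{\mathcal I\times\mathcal L}}\ \sum\theta\,c(v)\quad\text{s.t.}\quad\sum\theta\,c(u)=1,\qquad\sum\theta\,\delta_\zeta\ge0\ \ \forall\zeta\in[k].\tag{1}$$
The sums run over $\mathcal I\times\mathcal L$. The value is attained by a game with at most two actions per agent.

*Proof.* Let $s$ be an equilibrium, scaled so that $C(s)=1$, and let $s^*$ be optimal. Let $\theta(a,x,b,c)$ be the total coefficient of $c$ on the resources with label $(a,x,b)$. Averaging the equilibrium conditions over the groups of each size shows that $\theta$ is feasible. Its objective value is $C(s^*)$.

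Conversely, let $\theta$ be feasible. For each $(a,x,b,c)$, create one resource for every triple of disjoint sets $(A,X,B)$ of sizes $(a,x,b)$, and divide the cost function $\theta(a,x,b,c)\,c$ equally among these resources. Agent $i$ has the action $s_i$, consisting of the resources with $i\in A\cup X$, and the action $s_i^*$, consisting of those with $i\in B\cup X$. By symmetry, every group $\Gamma$ satisfies
$$C(s^*_\Gamma,s_{-\Gamma})-C(s)=\sum\theta\,\delta_{|\Gamma|}.$$
Thus $s$ is an equilibrium of cost $1$, and $C(s^*)=\sum\theta\,c(v)$. ∎

The lower bound of [1] restricts (1) to one basis function. The upper bound of [1] fixes one size $\zeta\le k$ and derives $\mathrm{SPoA}_k\le\Lambda/(1-\mu)$ from inequalities of the form
$$\mathbb E_\zeta[c(L)]\le\mu\,c(u)+\Lambda\,c(v)\quad\text{for all labels and all }c\in\mathcal L.\tag{2}$$
When comparing with that bound, we allow every $\mu<1$ in (2). Both bounds can be loose.

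**Example 1 (lower bound).** Let $n=2$, $k=1$, and $K>1$. Take $c^1(1)=c^2(1)=1$, $c^1(2)=K+1$, and $c^2(2)=1+1/K$. The second latency is decreasing, which the model permits. Every label satisfies
$$2\mathbb E_1c^1(L)\le c^1(u)+Kc^1(v),\qquad 2\mathbb E_1c^2(L)\le u+v\le\tfrac{2K}{K+1}\big(c^2(u)+c^2(v)\big).$$
Hence each basis function alone gives a price of anarchy of at most $K$. Now put weight $1$ on $(1,0,1,c^1)$ and weight $K(K-1)/2$ on $(2,0,0,c^2)$. Then $\sum\theta\delta_1=0$, and the cost ratio is $(K^2+1)/2$.

**Example 2 (upper bound).** Let $n=4$ and $k=2$, with the single convex cost $(c(1),\dots,c(4))=(1,2,4,16)$. Put $e_\zeta=(4/\zeta)\delta_\zeta+c(u)-c(v)$. At an equilibrium, $C(s)-C(s^*)\le\sum\theta e_\zeta$ for $\zeta=1,2$. If $ab=0$, convexity gives $e_\zeta\le0$. The other labels give the following values.

| $axb$ | 101 | 201 | 102 | 111 | 301 | 103 | 202 | 211 | 112 | 121 |
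|---|---|---|---|---|---|---|---|---|---|---|
| $e_1/c(v)$ | 0 | 1 | 0 | 1/2 | 9 | −1/4 | 1 | 5 | 1/4 | 5/2 |
| $e_2/c(v)$ | 0 | 1/3 | 1/6 | 1/3 | 0 | 0 | 2 | 11/6 | 11/12 | 5/3 |

Thus $e_1+24e_2\le49c(v)$, and $\mathrm{SPoA}_2\le74/25$. However, (2) cannot give a bound below $3$. For $\zeta=1$, the label $(3,0,1)$ has $\delta_1>0$ and cost ratio $4$. For $\zeta=2$, weights $1$ on $(2,0,2)$ and $4$ on $(1,0,0)$ give $\sum\theta\delta_2=0$ and cost ratio $3$.

We now turn to polynomials. Fix $1\le k<n$ and $p=D+1\ge2$. Let $T_i$ be the number of surjections from $[p]$ onto $[i]$, with $T_0=0$. For $0\le i,j\le n-1$, define
$$P_i=\frac{\binom{n-k}{i}}{\binom{n-1}{i}},\qquad d_j=\sum_{i=0}^{j}\binom ji\Big(P_iT_{i+1}-T_i\sum_{l=0}^{i-1}P_l\Big).\tag{3}$$
In particular, $d_0=1$ and $d_1=(2^p-2)P_1>0$.

**Theorem 1.** Let $1\le k<n$, $D\ge1$, and $p=D+1$. Let $m$ be the largest $j\in[n-1]$ with $d_j\ge0$. Then
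$$\boxed{\ \mathrm{SPoA}_k(\mathcal G^n_D)=\max\left\{\max_{j\in[m]}\,(j^p+d_j),\ \ \frac{d_m(m+1)^p-d_{m+1}m^p}{d_m-d_{m+1}}\right\},\ }\tag{4}$$
where the last term is omitted if $m=n-1$. This value is certified by (2) with $\zeta=k$. It is attained by a game with two actions per agent in which every latency is a multiple of $\xi^D$.

For $k=1$ and large $n$, formula (4) gives $3$, $13$, $631/11$, and $391$ for $D=1,2,3,4$, in agreement with [3, Table 1].

**Corollary 1.** For $1\le k<n$,
$$\mathrm{SPoA}_k(\mathcal G_1^n)=1+\frac{2(n-k)}{n-1}.$$
If also $n\ge3$, then
$$\mathrm{SPoA}_k(\mathcal G_2^n)=1+\min\Big\{6(P_1+P_2),\ \frac{42P_1}{7-6P_2}\Big\}.$$

The authors of [1] ask how much collaboration altruistic agents need in order to outperform selfish ones. For affine games, the guarantee is below $5/2$ exactly when $k>(n+3)/4$.

**Corollary 2.** For $1\le k<n$ and $p=D+1\ge2$, let
$$\Phi=1+\min\left\{\frac p{\ln p},\ \sqrt{\frac{p}{\ln\frac n{n-k}}},\ n-k\right\}.$$
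Then $(\Phi/9)^p\le\mathrm{SPoA}_k(\mathcal G^n_D)\le(5\Phi)^p$.

*Proof of Theorem 1.* For the upper bound, we show that the labels $(j,0,1)$ control all others. For the lower bound, we show that the relevant combinations of these labels are stable against smaller groups whenever they are stable against groups of size $k$.

Expectations refer to group size $k$ unless stated otherwise. Put $\alpha=k/n$ and $\beta=1-\alpha$. For $0\le j\le n-1$, let
$$U_j=y_n-\sum_{i=1}^jy_i,\qquad L_j=j+U_j .$$
Thus $L_j$ is the random load for the label $(j,0,1)$.

The probability that one given agent is in $\Gamma$ and $i$ other given agents are not is $\alpha P_i$. Hence the probability that $i$ given agents are all outside $\Gamma$ is $1-\alpha\sum_{l<i}P_l$. Expanding $\xi^p=\sum_iT_i\binom\xi i$ therefore gives
$$\mathbb EL_j^p=j^p+\alpha d_j.\tag{5}$$

**Proof of upper bound.** Fix $\mu\in[\beta,1]$. For $z=j+t$ with $0\le j\le n-2$ and $t\in[0,1]$, and for an integer $r\ge2$, define
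$$Z(z)=L_j+t(1-y_{j+1}),\qquad h_r(z)=\mathbb EZ(z)^r-\mu z^r,\qquad\Lambda_r=\max_{j\in\{0,\dots,n-1\}}h_r(j).$$
The function $h_r$ is continuous on $[0,n-1]$, and $h_r(0)=\alpha$. By exchangeability, at noninteger $z$ we have
$$h_r'(z)=rz^{r-1}(\Psi_r(z)-\mu),\quad\text{where}\quad\Psi_r(z)=\mathbb E\big[(1-y_{n-1})(1+U_{\lfloor z\rfloor}/z)^{r-1}\big].$$

**Lemma 1.** If $0<z<z'<n-1$ and $\Psi_r(z)\le\mu$, then $\Psi_r(z')\le\mu$. Consequently, $h_r(j+1)>h_r(j)$ implies $h_r(0)<h_r(1)<\dots<h_r(j+1)$.

*Proof.* Since $U_j$ is nonincreasing in $j$,
$$0\le1+\frac{U_{\lfloor z'\rfloor}}{z'}\le\frac z{z'}\Big(1+\frac{U_{\lfloor z\rfloor}}z\Big)+\Big(1-\frac z{z'}\Big).$$
Convexity gives $\Psi_r(z')\le(z/z')\Psi_r(z)+(1-z/z')\beta\le\mu$. If $h_r(j+1)>h_r(j)$, then $\Psi_r>\mu$ somewhere in $(j,j+1)$, and hence everywhere in $(0,j]$. ∎

Take $\mu=1$ and $r=p$, so that $h_p(j)=\alpha d_j$. Since $d_0>0$ and $d_m\ge0$, Lemma 1 shows that $d_j\ge0$ for every $j\le m$.

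The next lemma handles the lower degrees.

**Lemma 2.** If $2\le r<p$, then $\Lambda_r\le\Lambda_p$.

*Proof.* Fix $0\le j\le n-2$. Choose reals $\kappa_1,\kappa_0$ such that $\Delta_p=\kappa_1\Delta_r-\kappa_0$ at both $j$ and $j+1$. The polynomial
$$p\xi^{p-1}-\kappa_1r\xi^{r-1}+\kappa_0$$
has integral zero on $[j,j+1]$ and on $[j+1,j+2]$, so it has a root inside each interval. By Descartes' rule of signs, it has no other positive root and $\kappa_0>0$. It is therefore positive on $[0,j]$.

It follows that $\Delta_p\ge\kappa_1\Delta_r-\kappa_0$ on $\{0,\dots,j+1\}$, and that $\kappa_1\ge\Delta_p(j)/\Delta_r(j)\ge1$. Since $L_j\le j+1$,
$$\begin{aligned}h_p(j+1)-h_p(j)&=\mathbb E[(1-y_{j+1})\Delta_p(L_j)]-\mu\Delta_p(j)\\&\ge\kappa_1\big(h_r(j+1)-h_r(j)\big)+\kappa_0(\mu-\beta).\end{aligned}$$
By Lemma 1, the increments of $h_r$ are positive up to its first integer maximizer. Summing up to that point, with $h_p(0)=h_r(0)$, proves the claim. ∎

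Now consider a label with $b\ge1$, so that $v\ge1$ and $u\le n-1$. Put $z=u/v$. Then $L/v=z+\omega\cdot y$, where $\omega\in\mathbb R^n$ has $b$ entries $1/v$, has $a$ entries $-1/v$, and is zero elsewhere. Its entries sum to $1-z$.

**Lemma 3.** Suppose that the entries of $\omega'\in\mathbb R^n$ sum to $1-z$, its nonzero entries have absolute value at least $1/v$, and its positive entries sum to at least $b/v$. Then $\mathbb E(L/v)^r\le\mathbb E|z+\omega'\cdot y|^r$ for all $r\ge1$.

*Proof.* For $\xi\ge0$,
$$\sum_i(\omega_i'-\xi)_+\ge(1-\xi v)_+\frac bv=\sum_i(\omega_i-\xi)_+ .$$
The negative entries of $\omega'$ have total absolute value at least $a/v$, so the same comparison holds for $-\omega'$ and $-\omega$. As the two vectors have equal sums, $\sum_i(\omega_i'-\xi)_+\ge\sum_i(\omega_i-\xi)_+$ for all real $\xi$.

By the standard characterization of majorization [12], this inequality and the equality of sums imply that $\omega$ is a convex combination of permutations of $\omega'$. Jensen's inequality and exchangeability finish the proof. ∎

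Write $z=j+t$ with $j=\lfloor z\rfloor$. Either $t=0$ or $1/v\le t\le1-1/v$. Lemma 3 therefore applies to the coefficient vector of $Z(z)-z$, and gives
$$\mathbb E(L/v)^r-\mu z^r\le h_r(z).\tag{6}$$
This does not yet bound the left side by $\Lambda_r$, because $h_r$ may peak strictly between two integers. The next lemma closes the gap. A noninteger $z$ forces $v\ge2$, which lets us split unit coefficients into halves, and the gain from splitting covers the rounding loss.

**Lemma 4.** If $r\ge2$, $b\ge1$, and $u\ge v$, then $\mathbb EL^r\le\mu u^r+\Lambda_rv^r$.

*Proof.* Here $j\ge1$. By (6) we may assume $t>0$, so that $v\ge2$ and $u\ge2j+1$.

If $b=1$, apply Lemma 3 with $z+\omega'\cdot y=L_j+t(1-y_n)$. Since $L_j\le j$ whenever $y_n=0$,
$$\mathbb E(L/v)^r\le\mathbb EL_j^r+\beta(z^r-j^r)\le h_r(j)+\mu z^r,$$
as required. We may thus assume $b\ge2$, which gives $n\ge u+b\ge2j+3$.

If $\Psi_r>\mu$ throughout $(j,j+1)$, then $h_r(z)\le h_r(j+1)$ and (6) suffices. Otherwise, applying Lemma 1 with $z'\uparrow j+1$ gives
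$$\mathbb E\Big[(1-y_{j+1})\Big(1+\frac{U_j}{j+1}\Big)^{r-1}\Big]\le\mu\le1.\tag{7}$$

Define $w\in(0,1)$ and a random variable $W$ by
$$z^r=(1-w)j^r+w(j+1)^r,\qquad W=(1-w)L_j^r+wL_{j+1}^r.$$
Since $\mathbb EW-\mu z^r=(1-w)h_r(j)+wh_r(j+1)\le\Lambda_r$, it is enough to prove
$$\mathbb E(L/v)^r\le\mathbb EW.\tag{8}$$

Write $Z=Z(z)$ and $\varepsilon(\xi)=(\xi+t)^r-(1-w)\xi^r-w(\xi+1)^r$. Then
$$Z^r-W=(1-y_{j+1})\,\varepsilon(L_j),\qquad\text{and}\qquad\varepsilon(\xi)\le0\ \text{ for }0\le\xi\le j.\tag{9}$$
To see the inequality, write $\varepsilon(\xi)=\int_0^1(\mathbf 1_{\tau<t}-w)\,r(\xi+\tau)^{r-1}d\tau$. The ratio $(\xi+\tau)/(j+\tau)$ is nondecreasing in $\tau$, so $\varepsilon(\xi)\le\big(\frac{\xi+t}{j+t}\big)^{r-1}\varepsilon(j)=0$.

Let $O$ be the event $y_2=\dots=y_{j+1}=0$.

*Case 1: $r\le5j+2$.* Let $U=y_n-y_1$, and let $U'$ be the same expression on two agents outside $\{1,\dots,j+1,n\}$. These agents exist because $n\ge j+4$. Put $\bar U=(U+U')/2$ and $\bar Z=Z-U+\bar U\ge0$. Lemma 3 gives $\mathbb E(L/v)^r\le\mathbb E\bar Z^r$.

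Given $y_2,\dots,y_{j+1}$, the variable $Z-U$ is constant, and $U$ and $U'$ have the same law. Jensen's inequality and (9) yield
$$\mathbb E[\bar Z^r\mathbf 1_{O^c}]\le\mathbb E[Z^r\mathbf 1_{O^c}]\le\mathbb E[W\mathbf 1_{O^c}],$$
because outside $O$ either $y_{j+1}=1$ or $L_j\le j$.

It remains to treat $O$, assuming it has positive probability. On $O$ we have $\bar Z=z+\bar U$, $L_j=j+U$, and $L_{j+1}=j+1+U$. Conditional on $O$, both $U$ and $\bar U$ are symmetric about zero, and $\mathbb E[UU'\mid O]=0$. Since $|\bar U|\le1$ and $U\in\{0,\pm1\}$, every even $i\ge2$ satisfies
$$\mathbb E[\bar U^i\mid O]\le\mathbb E[\bar U^2\mid O]=\tfrac12\mathbb E[U^2\mid O]=\tfrac12\mathbb E[U^i\mid O].$$
Lemma 6(i) in the Appendix gives $\frac12z^{r-i}\le(1-w)j^{r-i}+w(j+1)^{r-i}$. Now compare the binomial expansions of $\mathbb E[\bar Z^r\mid O]$ and $\mathbb E[W\mid O]$. The terms with $i=0$ agree, the odd terms vanish, and each remaining term of the first is at most that of the second. This proves (8).

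*Case 2: $r\ge5j+3$.* Now let $U=U_j$, and let $U'$ be the same expression on $j+1$ agents outside $\{1,\dots,j+1,n\}$. These exist because $n\ge2j+3$. Again put $\bar Z=Z-U+(U+U')/2\ge0$, so that $\mathbb E(L/v)^r\le\mathbb E\bar Z^r$ by Lemma 3. Define
$$\sigma=\Pr(y_{j+1}=0,\,U=1)=\alpha P_{j+1},\qquad\eta=\Pr(U'=1\mid y_{j+1}=0,\,U=1),$$
with $\eta=0$ if $\sigma=0$. Let $Q=(z+1)^r-2(z+\frac12)^r+z^r$.

The function $\xi^r-Q\mathbf 1_{\xi=z+1}$ is convex on the grid $\{t,t+\frac12,\dots,z+1\}$. Apply Jensen's inequality to this function conditional on $y_{j+1}=0$, and to $\xi^r$ conditional on $y_{j+1}=1$. Together with (9), this gives
$$\mathbb E\bar Z^r\le\mathbb EZ^r-\sigma(1-\eta)Q\le\mathbb EW+\sigma\big(\varepsilon(j+1)-(1-\eta)Q\big).$$
If $\sigma=0$ we are done. Otherwise, (8) follows once we show
$$\eta(z+1)^r+(1-\eta)\big(2(z+\tfrac12)^r-z^r\big)\le(1-w)(j+1)^r+w(j+2)^r.\tag{10}$$

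We bound $\eta$ in three steps.

1. The event $U'=1$ is one of $j+1$ equally likely ways for exactly one of its agents to be in $\Gamma$. Hence $\eta\le1/(j+1)$.
2. This event requires $j$ further agents to be outside $\Gamma$. We have $P_i=\prod_{l<i}\frac{(n-k-l)_+}{n-1-l}$, and the factors are nonincreasing in $l$. Hence $\eta\le P_{2j+1}/P_{j+1}\le P_{j+1}^{\,j/(j+1)}$.
3. Let $Y=\big(\frac{j+2}{j+1}\big)^{r-1}>2$. The events $O\cap\{U=1\}$ and $O\cap\{U=-1\}$ each have probability $\sigma$, and $\Pr(O)\ge1-j\alpha$. So (7) gives $1\ge\sigma Y+1-j\alpha-2\sigma$, that is, $P_{j+1}\le j/(Y-2)$.

Together,
$$0\le\eta\le\min\Big\{\frac1{j+1},\ \Big(\frac j{Y-2}\Big)^{j/(j+1)}\Big\}.\tag{11}$$
Lemma 6(ii) shows that (11) implies (10). ∎

We now choose $\mu$. If $m=n-1$, let $\mu=\beta$. Otherwise let $\mu=\max\{\beta,\mu_m\}$, where
$$\mu_m=\frac{\mathbb E[(1-y_{m+1})\Delta_p(L_m)]}{\Delta_p(m)}=1-\frac{\alpha(d_m-d_{m+1})}{\Delta_p(m)}<1.$$
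Since $L_m\le m+y_n$ and $\Delta_p(m+1)\le2^{p-1}\Delta_p(m)$ for $m\ge1$, in either case
$$\beta\le\mu\le\beta+\alpha P_1(2^{p-1}-1).\tag{12}$$

We claim that every label and every $r\in[p]$ satisfy
$$\mathbb EL^r\le\mu u^r+\Lambda_pv^r.\tag{13}$$

- Suppose $r=1$ or $b=0$. We have $\mathbb EL=\beta u+\alpha v$, and $v\le L\le u$ when $b=0$. Hence $\mathbb EL^r\le\beta u^r+\alpha v^r$. This suffices because $\mu\ge\beta$ and $\Lambda_p\ge\alpha$.
- Suppose $r\ge2$, $b\ge1$, and $u\ge v$. Then Lemmas 4 and 2 apply.
- Suppose $r\ge2$, $b\ge1$, and $z=u/v<1$. On $[0,1]$,
$$h_r(z)=\alpha+\alpha P_1\big((1+z)^r-1-z^r\big)-(\mu-\beta)z^r .$$
This is nondecreasing in $r$. For $r=p$ it is also nondecreasing in $z$, by (12). So $h_r(z)\le h_p(1)\le\Lambda_p$, and (6) applies.

Summing (13) over resources, an equilibrium $s$ and an optimum $s^*$ satisfy
$$C(s)\le\mathbb E\,C(s^*_\Gamma,s_{-\Gamma})\le\mu C(s)+\Lambda_pC(s^*).$$
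By (5), it follows that
$$\mathrm{SPoA}_k(\mathcal G^n_D)\le\frac{\Lambda_p}{1-\mu}=\max_{0\le j\le n-1}\Big(j^p+\frac{\alpha d_j}{1-\mu}\Big).\tag{14}$$

If $m<n-1$, then $h_p(m+1)\le h_p(m)$ by the choice of $\mu$. By Lemma 1, the maximum in (14) is therefore always attained at some $j\le m$.

If $\mu=\beta$, this maximum is the first term of (4), since $j=0$ contributes only $1$. If $\mu=\mu_m>\beta$, then replacing $\mu$ by any $\mu'\in[\beta,\mu)$ makes $h_p(m+1)>h_p(m)$. Applying Lemma 1 and letting $\mu'\uparrow\mu$ shows that the maximum is attained at $j=m$. Its value is $m^p+\Delta_p(m)d_m/(d_m-d_{m+1})$, which is the second term of (4).

**Proof of lower bound.** We use only the cost $c(\xi)=\xi^p$, and write $\Delta=\Delta_p$.

**Lemma 5.** Let $2\le M\le n$. Let $\theta\ge0$ be supported on the labels $(1,0,0)$, $(M-1,0,1)$, and, if $M\ge3$, $(M-2,0,1)$. If $\sum\theta\delta_k\ge0$, then $\sum\theta\delta_\zeta\ge0$ for all $\zeta\in[k]$.

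*Proof.* Place the agents of each label inside $[M]$, and let $I=|\Gamma\cap[M]|$. Let $\gamma_i$ be the $\theta$-weighted expected cost when a uniformly random $i$-subset of $[M]$ deviates. Then
$$\sum\theta\,\delta_\zeta=\Pr\nolimits_\zeta(I\ge1)\,\big(\mathbb E_\zeta[\gamma_I\mid I\ge1]-\gamma_0\big).$$
The probability $\Pr_\zeta(I=i)$ is proportional to $\binom Mi\binom{n-M}{\zeta-i}$. By log-concavity of binomial coefficients, these laws increase with $\zeta$ in the likelihood ratio order. The conditional law of $I$ given $I\ge1$ therefore increases stochastically with $\zeta$. So it suffices to prove $\gamma_1\ge\dots\ge\gamma_M$ for each label separately.

For $(1,0,0)$ we have $\gamma_i=1-i/M$. In the remaining formulas, terms with coefficient zero are omitted.

For $(a,0,1)$ with $M=a+1$, we have $(a+1)\gamma_i=i\,c(a-i+2)+(a+1-i)c(a-i)$. The differences $g_i=\gamma_i-\gamma_{i+1}$, $0\le i\le a$, satisfy
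$$(a+1)g_i=i\Delta(a-i+1)-\Delta(a-i)+(a-i)\Delta(a-i-1).$$
As $\Delta$ is nonnegative and increasing, $g_i\ge0$ for $i\ge1$.

For $(a,0,1)$ with $M=a+2$ and $a\ge1$, condition on whether the extra agent deviates. The new differences $g'_i$ satisfy
$$(a+2)g_i'=i\,g_{i-1}+(a+1-i)g_i .$$
This is nonnegative for $i\ge2$. For $i=1$ it is nonnegative because
$$(a+1)(g_0+ag_1)=(a-1)\Delta(a)+a(a-1)\Delta(a-2)\ge0.\qquad∎$$

For $j\in[m]$, put weight $1$ on $(j,0,1)$ and weight $d_j\ge0$ on $(1,0,0)$. By (5), $\sum\theta\delta_k=\alpha d_j-\alpha d_j=0$. Lemma 5 with $M=j+1$ shows that these weights, after scaling, are feasible in (1). Their cost ratio is $j^p+d_j$.

If $m<n-1$, put weight $-d_{m+1}$ on $(m,0,1)$ and weight $d_m$ on $(m+1,0,1)$. Again $\sum\theta\delta_k=0$, and Lemma 5 applies with $M=m+2$. The cost ratio is the second term of (4).

The construction in Proposition 1 turns each choice of weights into a game with two actions per agent. This completes the proof of Theorem 1. ∎

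*Proof of Corollary 1.* For $p=2$, formula (3) gives $d_1=2P_1$ and, if $n\ge3$, $d_2=2P_1-3<0$. So $m=1$, and each term of (4) equals $1+2P_1$.

For $p=3$, it gives $d_1=6P_1$, $d_2=6(P_1+P_2)-7$, and, if $n\ge4$, $d_3=12P_2-6P_1-26<0$. If $d_2<0$, then $m=1$ and (4) equals $1+42P_1/(7-6P_2)$. If $d_2\ge0$, then $m=2$. Since $d_2-d_3\ge19$ whenever $d_3$ is defined, (4) then equals $8+d_2=1+6(P_1+P_2)$. The first expression minus the second is $6P_2d_2/(7-6P_2)$, so in both cases the value is the smaller one. ∎

*Proof of Corollary 2.* Since $L_j\le j+y_n$, we have $d_j\le\Delta(j)$. Theorem 1 then gives $m^p\le\mathrm{SPoA}_k\le(m+1)^p$. Put $\lambda=\ln(1/\beta)$.

To bound $m$ from below, let $j$ be an integer with $1\le j\le(\Phi-1)/4$. Restricting to the event $y_1=\dots=y_j=0$ gives
$$\mathbb E(L_j/j)^p\ge1-j\alpha+\alpha P_j\big((1+1/j)^p-1\big).$$
Since $j\le(n-k)/2$, each factor of $P_j$ is at least $\beta/(2-\beta)\ge\beta^2$, so $P_j\ge e^{-2j\lambda}$. Since $2j\le p$, we have $(1+1/j)^p-1\ge2^{p/j}/2$. Moreover,
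$$\ln(2j)+2j\lambda\le\frac p{4j}+\frac p{8j}<\frac pj\ln2 .$$
Hence $P_j((1+1/j)^p-1)\ge j$, and $d_j\ge0$. It follows that $m+1>(\Phi-1)/4$. As $m\ge1$, we get $\Phi\le9m$.

To bound $m$ from above, we may assume $m\ge5$, since otherwise $m+1\le5\Phi$. We compare $m$ with each term in the minimum.

First, $L_m\le n-k+1$ and $d_m\ge0$ give $m\le n-k+1$.

Second, Lemma 5 shows that the label $(m,0,1)$ has $\delta_1\ge0$. Thus
$$m\le\frac{\Delta(m)}{\Delta(m-1)}\le\Big(\frac m{m-1}\Big)^{p-1},$$
and so $(m-1)\ln m\le p$. Considering $m\ge\sqrt p$ and $m<\sqrt p$ separately gives $m\le1+2p/\ln p$. We also obtain $\tau:=p/m\ge1$.

Third, any $i$ given agents are all outside $\Gamma$ with probability at most $\beta^i$. Expanding $\prod_{i\le m}\big(e^{-\tau}+(1-e^{-\tau})(1-y_i)\big)$ therefore gives
$$1\le\mathbb E(L_m/m)^p\le\mathbb Ee^{\tau U_m}\le e^\tau(\beta+\alpha e^{-\tau})^m .$$
Let $l=\min\{\lambda,\tau\}$. The quantity $\beta+\alpha e^{-\tau}=1-(1-e^{-\lambda})(1-e^{-\tau})$ is at most $2e^{-l}$ if $l\ge1$, and at most $1-(1-1/e)^2l$ if $l<1$. In both cases it is at most $e^{-l/4}$. Hence $ml\le4\tau$. Since $m\ge5$, this forces $l=\lambda$, and so $m\le2\sqrt{p/\lambda}$.

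The three bounds give $m+1\le2\Phi\le5\Phi$. ∎

## Conclusion

We determined the $k$-strong price of anarchy of altruistic congestion games whose latencies are polynomials with nonnegative coefficients, for all numbers of agents, group sizes, and degrees. A worst-case game needs only the highest-degree monomial and two resource labels, and groups of size exactly $k$ certify the matching upper bound. For other bases the exact value is given by program (1), and Examples 1 and 2 show that it can depend on several basis functions or several group sizes at once. It remains open which other latency classes admit the same reductions.

## Appendix: Two Scalar Inequalities

Part (i) below is a reverse Jensen inequality of Kantorovich type. We include a proof for completeness.

**Lemma 6.** Let $j\ge1$ and $r\ge2$ be integers, let $w\in(0,1)$, and define $z>0$ by $z^r=(1-w)j^r+w(j+1)^r$.

(i) If $r\le5j+2$, then $(1-w)j^i+w(j+1)^i\ge z^i/2$ for $0\le i\le r$.

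(ii) If $r\ge5j+3$ and $\eta$ satisfies (11) with $Y=\big(\frac{j+2}{j+1}\big)^{r-1}$, then (10) holds.

*Proof of (i).* Let $\tau=r\ln(1+1/j)$. Then $\tau\le(5j+2)/\sqrt{j(j+1)}\le5$. Put $f(\xi)=\ln(1-w+we^{\tau\xi})$ and $\rho=i/r$. The claim is that $\rho f(1)-f(\rho)\le\ln2$. Since $f(0)=0$,
$$\rho f(1)-f(\rho)=\int_0^1g(\xi)f''(\xi)\,d\xi,\qquad g(\xi)=\min\{\rho,\xi\}\,(1-\max\{\rho,\xi\}).$$
For some real $\xi_0$ we have $f''(\xi)=\frac{\tau^2}4\cosh^{-2}\big(\tau(\xi-\xi_0)/2\big)$. Its integral over an interval of length $l$ is thus at most $\tau\tanh(\tau l/4)$. For $\nu>0$, the set $\{g>\nu\}$ is an interval of length at most $(1-4\nu)_+$. Integrating over these level sets gives
$$\rho f(1)-f(\rho)\le\int_0^{1/4}\tau\tanh\frac{\tau(1-4\nu)}4\,d\nu=\ln\cosh\frac\tau4\le\ln\cosh\frac54<\ln2 .\qquad∎$$

*Proof of (ii).* Put $q=r-1\ge5j+2$, and let $R$ be the right side of (10). As a function of $z^r$, $R$ is affine. It equals $(j+1)^r$ at $z=j$ and $(j+2)^r$ at $z=j+1$. For $z_0,\xi>0$, convexity gives
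$$(z+\xi)^r\le(z_0+\xi)^q\big(\xi+z^r/z_0^q\big).\tag{15}$$
The right side is also affine in $z^r$, so it can be compared with $R$ by checking $z=j$ and $z=j+1$.

Taking $\xi=\frac12$ and $z_0=j+\frac12$ gives $2(z+\frac12)^r-z^r\le VR$, where
$$V=\max\left\{\frac1{j+1}+\frac{2j}{j+1}\Big(1+\frac1{2j}\Big)^{-q},\ \ \frac{2(j+1)}{j+2}\Big(1+\frac j{2(j+1)^2}\Big)^{-q}\right\}.$$
This decreases with $q$. Substituting $q=5j+2$ gives $V\le0.585$ for $j=1$ and $V\le0.43$ for $j=2$. For $j\ge3$, the inequality $\ln(1+\xi)\ge\xi/(1+\xi)$ gives
$$V\le\max\{\tfrac14+2e^{-17/7},\ 2e^{-51/35}\}<\tfrac12 .$$
Let $F=\eta(z+1)^r/R$. It remains to show that $F+(1-\eta)V\le1$.

*The case $j=1$.* Here $q\ge7$ and $Y=(3/2)^q>17$. Use (15) with $\xi=1$ and $z_0=4/3$. Since $(7/6)^5<(3/2)^2$,
$$\frac{(z+1)^r}R\le\Big(\frac76\Big)^q\max\Big\{\frac{1+(3/4)^q}2,\ \frac{2+(2/3)^q}3\Big\}\le0.69\,Y^{2/5}.$$
By (11), $\eta^2Y\le17/15$, so $F\le0.69\,(17/15)^{2/5}\eta^{1/5}\le0.73\,\eta^{1/5}$. The arithmetic–geometric mean inequality gives $\eta^{1/5}\le\frac45(\eta+2^{-1/2})$. Therefore
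$$F+(1-\eta)V\le0.584\,\eta+0.413+0.585(1-\eta)<1.$$

*The case $j\ge2$.* Checking the two endpoints shows that $R\ge(j+1)^r$ and $R\ge\big(\frac{j+2}{j+1}\big)^rz^r$. Hence
$$\frac{z+1}{R^{1/r}}\le\frac{j+1}{j+2}+\frac1{j+1}=1+\frac1{(j+1)(j+2)}=:\gamma.$$
Since $\gamma^{j+1}\le e^{1/(j+2)}\le\frac{j+2}{j+1}$, we have $\gamma^q\le Y^{1/(j+1)}$. Using (11) to bound $\eta^{1/j}$,
$$F\le\gamma\Big(\frac{jY}{Y-2}\Big)^{1/(j+1)}\eta^{1-1/j}.$$

If $j=2$, then $Y\ge(4/3)^{12}>31$. This gives $F\le1.4\sqrt\eta$ and $\eta\le(2/29)^{2/3}<0.17$. The function $1.4\sqrt\eta+0.43(1-\eta)$ increases on $[0,0.17]$ and is below $0.94$ at the right endpoint.

If $j\ge3$, then $Y\ge e^{17/5}>29$, so $jY/(Y-2)\le1.1j\le1.4^{\,j+1}$. As $\gamma\le1.05$, this gives $F\le1.47\,\eta^{2/3}$. Also $\eta\le1/4$. The function $1.47\,\eta^{2/3}+\frac12(1-\eta)$ increases on $[0,\frac14]$ and is below $0.96$ at the right endpoint. ∎
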